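\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\XP}{\mathcal{X}_{\mathcal{P}}}
\newcommand{\XPbar}{\overline{\mathcal{X}}_{\mathcal{P}}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\Opt}{\mathrm{Opt}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}

\begin{document}

\title{A short hardness proof for the two-stage minmax regret shortest path problem under interval uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the two-stage shortest path problem with known first-stage costs, interval second-stage costs and the minmax regret criterion. Goerigk, Kasperski and Zieli\'nski proved that two variants of this problem are NP-hard. A simpler proof of their theorem is given, in which one calculation covers both variants. The network used is a single chain with one additional arc. Hence the problem is NP-hard even if there are only two $s$--$t$ paths, and this number cannot be reduced unless P${}={}$NP. A similar argument is applied to the selection problem.
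\end{abstract}

\section{Introduction}

Let $E$ be a finite set of elements with nonnegative costs $c_e$, $e\in E$, and let $\X$ be a family of feasible subsets of $E$. These data define a deterministic \emph{combinatorial optimization problem}
\begin{equation}
\min_{F\in\X}\ \sum_{e\in F}c_e. \tag{$\mathcal{P}$}
\end{equation}
If only an interval of possible values is available for each cost, then one can ask for a solution whose largest deviation from the optimum, called its \emph{maximum regret}, is as small as possible (see, e.g.,~\cite{ABV09,KY97}). The resulting single-stage problem is NP-hard when $\mathcal{P}$ is \textsc{Shortest Path}~\cite{AL04}. It is approximable within~2 whenever $\mathcal{P}$ is polynomially solvable~\cite{KZ06}, and lower bounds on the approximability of some of its special cases were recently obtained in~\cite{KZ26}.

Goerigk, Kasperski and Zieli\'nski~\cite{GKZ20} studied a two-stage version of this model, denoted by \textsc{TStR}~$\mathcal{P}$. Some elements are bought at known costs, and the missing ones are added when the uncertain costs have been revealed. Their Theorem~1 states that \textsc{TStR Shortest Path} is NP-hard, both when the arcs bought must form a simple $s$--$t$ path and when they only have to contain one.\footnote{All references to~\cite{GKZ20} are to the arXiv version of May 2020.} Their proof, which is the only one we know of, is a reduction from \textsc{Partition}. The network offers two routes for each input number, and a subset of the numbers is encoded by the choice of routes. Three preliminary claims show that an optimal first-stage solution commits to exactly one route for each number. A further argument is needed for the second variant, in which both routes can be bought.

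In this paper we encode the subset by the stage in which each arc of a single chain is bought. Every set of arcs of the chain then represents a subset of the numbers, so no structure has to be enforced on it. This removes the route gadgets, the three claims and the separate treatment of the second variant. The reduction relies only on the NP-completeness of \textsc{Subset Sum}. It also gives a slightly stronger theorem, because the network has only two $s$--$t$ paths.

Several ingredients come from earlier work. An additional arc, which turns the regret into the maximum of an increasing and a decreasing function of a subset sum, is used in the original proof. A network with two paths, in which the costs are proportional to the input numbers, appears in~\cite[Theorem~2]{GKZ20}. There it shows that evaluating one fixed solution is NP-hard, and the subset is chosen by the scenario. For the minmax criterion with a finite list of scenarios, the choice of stages on a chain is shown to be hard in~\cite[Theorem~10]{GKZ18}, which builds on~\cite{KZ17}. Our contribution is a choice of costs under which this decision is hard for interval costs and the regret criterion.

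The necessary definitions are recalled in Section~\ref{secpf}. Section~\ref{secsp} contains the new proof. In Section~\ref{secsel}, which is not needed for that proof, the same encoding is used to show that \textsc{TStR Selection} is NP-hard. This question is listed as open in the arXiv version of~\cite{GKZ20}; we have not examined the journal version and claim no priority over it. Section~\ref{seccon} gives some concluding remarks.

\section{Problem formulation}
\label{secpf}

We use the model of~\cite{GKZ20}, written in terms of sets instead of characteristic vectors. Each element $e\in E$ has a first-stage cost $C_e\geq 0$ and an interval $[\underline{c}_e,\overline{c}_e]\subseteq\Rset_+$ of second-stage costs. A \emph{scenario} is a vector $\pmb{c}\in\mathcal{U}=\prod_{e\in E}[\underline{c}_e,\overline{c}_e]$. The scenarios composed of all lower and of all upper bounds are denoted by $\underline{\pmb{c}}$ and $\overline{\pmb{c}}$. We write $[n]=\{1,\dots,n\}$, $[z]_+=\max\{0,z\}$, and $w(J)=\sum_{j\in J}w_j$ for any vector $\pmb{w}$ and index set~$J$.

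A \emph{recourse action} for $X\subseteq E$ is a set $Y\subseteq E\setminus X$ such that $X\cup Y\in\X$. Let $\mathcal{R}(X)$ be the family of these sets. We call $X$ a \emph{first-stage solution}, and write $X\in\X'$, if $\mathcal{R}(X)\neq\emptyset$. The total cost of $X\in\X'$ and the optimal total cost under scenario $\pmb{c}$ are
$$\Inc(X,\pmb{c})=C(X)+\min_{Y\in\mathcal{R}(X)}c(Y),\qquad \Opt(\pmb{c})=\min_{X\in\X'}\Inc(X,\pmb{c}).$$
The \emph{two-stage minmax regret problem} is then
\begin{equation}
\min_{X\in\X'}Z(X),\quad\text{where}\quad Z(X)=\max_{\pmb{c}\in\mathcal{U}}\big(\Inc(X,\pmb{c})-\Opt(\pmb{c})\big). \tag{\textsc{TStR}~$\mathcal{P}$}
\end{equation}
When $\pmb{c}$ is known in advance, each element of a feasible set is best bought in its cheaper stage. Hence
\begin{equation}
\label{eqopt}
\Opt(\pmb{c})=\min_{F\in\X}\sum_{e\in F}\min\{C_e,c_e\}.
\end{equation}

\section{The shortest path problem}
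\label{secsp}

In this section $E$ is the arc set of a network with a source $s$ and a sink $t$. The family $\X$ is either $\XP$, which consists of the simple $s$--$t$ paths, or $\XPbar$, which consists of all arc sets containing such a path. As the costs are nonnegative, the minimum in~(\ref{eqopt}) is attained at a simple path in both cases.

\begin{thm}
\label{thsp}
For each of the families $\XP$ and $\XPbar$, \textsc{TStR Shortest Path} is NP-hard, even in series-parallel networks with exactly two $s$--$t$ paths.
\end{thm}

\begin{proof}
An instance of the NP-complete \textsc{Subset Sum} problem~\cite{GJ79} consists of positive integers $a_1,\dots,a_n$ and $b$, and the question is whether $a(I)=b$ for some $I\subseteq[n]$. Let $S=a([n])$. We can assume that $S>3b$, since appending the number $3b$ to the list does not change the answer.

The network is a chain of arcs $1,\dots,n$ leading from $s$ to $t$, together with an arc $r=(s,t)$ (see Figure~\ref{figsp}). The costs are
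$$C_i=2a_i,\quad c_i\in[0,3a_i]\quad\text{for }i\in[n],\qquad\qquad C_r=2(S-b),\quad c_r\in[3S,3S].$$
We will show that, for either family, $Z(X)\leq S+b$ if and only if $X\subseteq[n]$ and $a(X)=b$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,minimum size=6mm,inner sep=0pt},font=\small]
\node[v] (s) at (0,0) {$s$};
\node[v] (u1) at (3,0) {};
\node[v] (u2) at (6,0) {};
\node[v] (u3) at (8,0) {};
\node[v] (t) at (11,0) {$t$};
\node at (7,0) {$\cdots$};
\draw[->] (s) -- node[above] {$2a_1,\ [0,3a_1]$} (u1);
\draw[->] (u1) -- node[above] {$2a_2,\ [0,3a_2]$} (u2);
\draw[->] (u3) -- node[above] {$2a_n,\ [0,3a_n]$} (t);
\draw[->] (s) to[bend right=22] node[above] {$r$} node[below] {$2(S-b),\ [3S,3S]$} (t);
\end{tikzpicture}
\caption{The network in the proof of Theorem~\ref{thsp}. Each arc is labeled with its first-stage cost and its second-stage interval.}
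\label{figsp}
\end{figure}

If $r\in X$, then $Z(X)\geq C_r=2(S-b)>S+b$, because $\Opt(\underline{\pmb{c}})=0$.

Now let $X\subseteq[n]$. For both families the rest of the chain is a recourse action for $X$. It is a cheapest one, since it costs at most $3S=c_r$ and every other recourse action contains~$r$. From this and~(\ref{eqopt}) we get
$$\Inc(X,\pmb{c})=2a(X)+\sum_{i\in[n]\setminus X}c_i,\qquad
\Opt(\pmb{c})=\min\Big\{\sum_{i\in[n]}\min\{2a_i,c_i\},\ 2(S-b)\Big\}.$$
Therefore $\Inc(X,\pmb{c})-\Opt(\pmb{c})$ is the larger of the two expressions
$$\sum_{i\in X}[2a_i-c_i]_+ +\sum_{i\in[n]\setminus X}[c_i-2a_i]_+
\qquad\text{and}\qquad
2a(X)+\sum_{i\in[n]\setminus X}c_i-2(S-b).$$
Both are maximized, term by term, by setting $c_i=0$ for $i\in X$ and $c_i=3a_i$ for $i\in[n]\setminus X$. This gives
\begin{equation}
\label{eqz}
Z(X)=\max\{S+a(X),\ S+2b-a(X)\}=S+b+|a(X)-b|.
\end{equation}
So a first-stage solution with $Z(X)\leq S+b$ exists exactly when the answer to \textsc{Subset Sum} is yes. The network is built in polynomial time, which proves the theorem.
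\end{proof}

If the answer is yes, then every optimal first-stage solution is itself a subset with sum $b$. Thus it is also NP-hard to find an optimal solution without computing its maximum regret.

The two terms in~(\ref{eqz}) have a natural meaning. The first is the regret for buying the arcs of the chain in the wrong stages, and it increases with $a(X)$. The second is the regret for not having bought $r$, and it decreases with $a(X)$. The next observation, which follows the argument of~\cite[Proposition~2]{GKZ20}, shows that a second path is needed to create this conflict.

\begin{obs}
If the network has exactly one simple $s$--$t$ path, then \textsc{TStR Shortest Path} is polynomially solvable for each of the families $\XP$ and $\XPbar$.
\end{obs}

\begin{proof}
Let $P$ be this path. Every feasible set contains $P$, so buying an arc outside $P$ never lowers the total cost, and we can assume that $X\subseteq P$. Then $P\setminus X$ is a cheapest recourse action, and~(\ref{eqopt}) yields
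$$Z(X)=\sum_{e\in X}[C_e-\underline{c}_e]_+ +\sum_{e\in P\setminus X}[\overline{c}_e-C_e]_+.$$
This sum is minimized by choosing the smaller of the two terms for each arc separately.
\end{proof}

\section{The selection problem}
\label{secsel}

In this section $E$ is a set of items and $\X$ consists of all its subsets of a given cardinality $p$. A subset of numbers will again be encoded by the choice of stages. We need the following version of \textsc{Partition}, which is obtained by a standard padding argument.

\begin{lem}
\label{lempart}
Given positive integers $w_1,\dots,w_m$ with sum $W$, such that $w_i\leq 2w_j$ for all $i,j\in[m]$, it is NP-hard to decide whether $w(J)=W/2$ for some $J\subseteq[m]$.
\end{lem}

\begin{proof}
The NP-complete \textsc{Partition} problem~\cite{GJ79} asks, for positive integers $a_1,\dots,a_n$ with sum $2b$, whether $a(I)=b$ for some $I\subseteq[n]$. Set $m=2n$, $w_i=2b+a_i$ and $w_{n+i}=2b$ for $i\in[n]$. These numbers lie in $[2b,4b]$, and $W/2=(2n+1)b$. For each $J\subseteq[m]$ we have $w(J)=2b|J|+a(J\cap[n])$. If $w(J)=W/2$, then $a(J\cap[n])$ is an odd multiple of $b$ in $[0,2b]$, so it equals $b$. Conversely, if $a(I)=b$, then adding to $I$ any $n-|I|$ indices greater than $n$ gives a set $J$ with $w(J)=W/2$.
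\end{proof}

\begin{thm}
\label{thsel}
\textsc{TStR Selection} is NP-hard.
\end{thm}

\begin{proof}
Take an instance from Lemma~\ref{lempart} and set $p=m$. For each $i\in[m]$ create a \emph{regular} item with $C_i=w_i$ and $c_i\in[2w_i,2w_i]$. Add $m$ \emph{spare} items, each with the first-stage cost $2W$ and the interval $[0,2W]$. Since $\Opt(\underline{\pmb{c}})=0$, a first-stage solution containing a spare item has maximum regret at least $2W$. We will show that every $X\subseteq[m]$ satisfies
\begin{equation}
\label{eqzsel}
Z(X)=\max\{w(X),\ W-w(X)\}.
\end{equation}
The theorem then follows, because the minimum of $Z$ is at most $W/2$ exactly when $w(X)=W/2$ for some $X\subseteq[m]$.

We have $\Inc(X,\underline{\pmb{c}})=w(X)$ and $\Opt(\underline{\pmb{c}})=0$, while $\Inc(X,\overline{\pmb{c}})=2W-w(X)$ and $\Opt(\overline{\pmb{c}})=W$. This proves the inequality $\geq$ in~(\ref{eqzsel}).

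For the converse, fix $\pmb{c}\in\mathcal{U}$. A set attaining the minimum in~(\ref{eqopt}) contains a set $D$ of spare items and omits a set $K$ of regular items, where $|K|=|D|$. Thus $\Opt(\pmb{c})=c(D)+W-w(K)$. If $|D|\geq m-|X|$, then $X$ can be completed with items from $D$, so
$$\Inc(X,\pmb{c})\leq w(X)+c(D)\leq w(X)+\Opt(\pmb{c}).$$
Otherwise, choose $L\subseteq[m]\setminus X$ with $|L|=|D|$, and complete $X$ with $D$ and $[m]\setminus(X\cup L)$. As $|K|=|L|$, the assumption on the numbers gives $w(K)\leq 2w(L)$. Hence
$$\Inc(X,\pmb{c})\leq w(X)+c(D)+2\big(W-w(X)-w(L)\big)\leq W-w(X)+\Opt(\pmb{c}),$$
and~(\ref{eqzsel}) is proved.
\end{proof}

\section{Conclusions}
\label{seccon}

We have given a short proof of the theorem of Goerigk, Kasperski and Zieli\'nski that both variants of \textsc{TStR Shortest Path} are NP-hard. It shows that deciding when to buy the arcs of one path is already hard in the presence of a single competing arc. The same encoding gives the NP-hardness of \textsc{TStR Selection}. Like the original reduction, ours start from number problems and establish weak NP-hardness. They do not settle strong NP-hardness or approximability, in particular the conjecture in~\cite{GKZ20} that the greedy algorithm proposed there approximates \textsc{TStR Selection} within~2.

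\begin{thebibliography}{9}

\bibitem{ABV09}
H.~Aissi, C.~Bazgan, and D.~Vanderpooten.
Min-max and min-max regret versions of combinatorial optimization problems: a survey.
\emph{European Journal of Operational Research}, 197:427--438, 2009.

\bibitem{AL04}
I.~Averbakh and V.~Lebedev.
Interval data minmax regret network optimization problems.
\emph{Discrete Applied Mathematics}, 138:289--301, 2004.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979. Problems SP12 and SP13.

\bibitem{GKZ18}
M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski.
Two-stage combinatorial optimization problems under risk.
arXiv:1812.07826, 2018.

\bibitem{GKZ20}
M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski.
Combinatorial two-stage minmax regret problems under interval uncertainty.
arXiv:2005.10610, 2020.

\bibitem{KZ06}
A.~Kasperski and P.~Zieli\'nski.
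An approximation algorithm for interval data minmax regret combinatorial optimization problems.
\emph{Information Processing Letters}, 97:177--180, 2006.

\bibitem{KZ17}
A.~Kasperski and P.~Zieli\'nski.
Robust recoverable and two-stage selection problems.
\emph{Discrete Applied Mathematics}, 233:52--64, 2017.

\bibitem{KZ26}
A.~Kasperski and P.~Zieli\'nski.
Inapproximability of minmax regret optimization problems with interval costs.
arXiv:2612.24935, 2026.

\bibitem{KY97}
P.~Kouvelis and G.~Yu.
\emph{Robust Discrete Optimization and Its Applications}.
Kluwer Academic Publishers, 1997.

\end{thebibliography}

\end{document}
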